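# Chromatic Balls: A Guarantee by Counting Triplets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Chromatic Balls, the edge-pivot algorithm of Bonchi, Gionis, Gullo, and Ukkonen for chromatic correlation clustering. Their main theorem bounds its expected cost by $6(1+t_{max})$ times the optimum, where $t_{max}$ is the largest number of bad triplets that share a pair of vertices. We obtain a stronger bound from two short counting arguments. The algorithm pays at most twice the number of bad triplets, and every solution pays at least a $1/t_{max}$ fraction of that number. The ratio is therefore at most $2t_{max}$ in *every* run, however the pivots are chosen. The proof is self-contained and uses no probability. As a bound on every run, $2t_{max}$ is best possible.

**Keywords:** Correlation clustering, Edge-labeled graphs, Approximation algorithms.

## 1. INTRODUCTION

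Many networks record the kind of relation that links two objects, and can be drawn as graphs with colored edges. Chromatic correlation clustering, introduced by Bonchi et al. [5], asks for a partition of such a graph into groups that are as close as possible to disjoint monochromatic cliques. Their algorithm, Chromatic Balls, repeatedly picks a random edge and extracts the vertices of that edge and of all monochromatic triangles on it.

The main theorem of [5] states that, on every input $G$,

$$\mathrm{E}[c(G)]\;\le\;6\,(1+t_{max})\,c^*(G). \tag{1}$$

Here $c(G)$ is the cost of the algorithm, $c^*(G)$ is the optimal cost, and $t_{max}$ measures how much the bad triplets of $G$ overlap (Definition 1). The analysis takes nine lemmas, with full proofs deferred to a technical report. It attaches random events to triplets and quadruples of vertices, proves that the events are disjoint, estimates their probabilities, and assembles these probabilities into a fractional packing of bad triplets.

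That packing is made feasible by dividing its weights by $1+t_{max}$. Our starting point is that, once a factor of $t_{max}$ is allowed, the optimum can pay for *all* bad triplets. It then no longer matters which of them the algorithm runs into, or with what probability.

**Contributions.**

- We prove (1) by comparing both costs with a single integer, the number of bad triplets. No events, quadruples, fractional weights, or external results are needed.
- The same argument lowers the factor to $2t_{max}$ and applies to every sequence of pivots. In terms of the maximum degree, it lowers $6(2D_{max}-1)$ to $4(D_{max}-1)$.
- For each $t_{max}\ge1$, we exhibit a run whose ratio is exactly $2t_{max}$.

Section 2 states the problem. Section 3 describes the algorithm and contains the whole proof. Section 4 discusses earlier work and the ideas we take from it.

## 2. PROBLEM DEFINITION

An instance $G=(V,E,L,\ell)$ has a finite vertex set $V$, a set $L$ of colors, and a label $\ell(x,y)\in L\cup\{l_0\}$ on each unordered pair $xy$ of distinct vertices. The label $l_0\notin L$ marks unrelated pairs. All other pairs are *edges*, and they form the set $E$.

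**Problem 1 (CHROMATIC-CORRELATION-CLUSTERING [5])** *A solution partitions $V$ into clusters and gives each cluster a color from $L$. A pair $xy$ is a* mistake *of the solution if*

- *$x$ and $y$ lie in the same cluster and $\ell(x,y)$ is not the color of that cluster, or*
- *$x$ and $y$ lie in different clusters and $xy$ is an edge.*

*Find a solution of minimum cost, where the cost is the number of mistakes.*

Counting ordered pairs instead would double every cost and change no ratio.

**Example 1** *For $t\ge1$, let $G_t$ be the complete graph on $t+2$ vertices in which one edge $ab$ is blue and all other edges are red. The solution consisting of a single red cluster has cost 1, its only mistake being $ab$.*

## 3. THE Chromatic Balls ALGORITHM

Algorithm 1 restates the procedure of [5]. There, the edge in line 3 is drawn uniformly at random. We allow any choice, and we call $u$ and $v$ the *pivots* of the cluster $C$.

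**Algorithm 1** Chromatic Balls

```
Input:  edge-labeled graph G = (V, E, L, ℓ)
Output: a partition of V into colored clusters

1: V' ← V
2: while some edge has both endpoints in V' do
3:     choose such an edge uv;  γ ← ℓ(u,v)
4:     C ← {u,v} ∪ {x ∈ V' \ {u,v} : ℓ(u,x) = ℓ(v,x) = γ}
5:     output C with color γ;  V' ← V' \ C
6: output each vertex of V' as a singleton, with any color
```

### 3.1 Theoretical analysis

We need only one notion from [5].

**Definition 1 (B-triplet)** *A set of three vertices is a* bad triplet *(B-triplet) if at least two of its three pairs are edges and its three labels are not all equal.*

Let $\mathcal T$ be the set of B-triplets of $G$, and let $t_{max}$ be the largest number of B-triplets that contain the same pair of vertices.

**The upper bound.** We charge each mistake of the algorithm to a B-triplet that contains it.

**Lemma 1** *Every run of Chromatic Balls has cost $c(G)\le 2|\mathcal T|$.*

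*Proof.* Let $xy$ be a mistake. The vertices left for line 6 span no edge and are all separated, so at least one of $x,y$ is clustered in the loop. Let $C$ be the first cluster to receive one of them, say $x$. Thus $y\in V'$ when $C$ is built. Let $u,v$ be the pivots of $C$ and let $\gamma$ be its color. By lines 3 and 4, each pivot is joined in color $\gamma$ to every other vertex of $C$. We find a pivot $z\notin\{x,y\}$ such that $\{x,y,z\}$ is a B-triplet.

- *Case $y\in C$.* Since $xy$ is a mistake, $\ell(x,y)\ne\gamma$, so neither $x$ nor $y$ is a pivot. Take $z=u$. Then $zx$ and $zy$ are edges of color $\gamma$, while the label of $xy$ is not $\gamma$.
- *Case $y\notin C$.* Since $xy$ is a mistake, it is an edge. Line 4 rejected $y$, so we may name the pivots so that $\ell(u,y)\neq\gamma$. Take $z=u$ if $x\ne u$, and $z=v$ if $x=u$. Either way, $\{x,y,z\}$ contains the edge $xy$, the edge $zx$ of color $\gamma$, and the pair $uy$, whose label is not $\gamma$.

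Charge $xy$ to $\{x,y,z\}$. The pair $zx$ lies inside $C$ and has color $\gamma$, so it is not a mistake. A charged triplet therefore contains at most two mistakes, and so it is charged at most twice. ∎

**The lower bound.** In the other direction, no solution can handle a B-triplet without a mistake.

**Lemma 2** *Every instance satisfies $|\mathcal T|\le t_{max}\,c^*(G)$.*

*Proof.* Fix an optimal solution, and suppose that some B-triplet contains none of its mistakes. Two of the triplet's pairs are edges, and neither is cut, so its three vertices share a cluster. All three pairs then have the color of that cluster, contradicting Definition 1. Hence every B-triplet contains one of the $c^*(G)$ mistakes, and each mistake lies in at most $t_{max}$ B-triplets. ∎

**The approximation ratio.** It remains to chain the two bounds.

**Theorem 1** *On every instance $G$, every run of Chromatic Balls satisfies*

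$$c(G)\;\le\;2\,t_{max}\,c^*(G).$$

*In particular, with random pivots, $\mathrm E[c(G)]\le 2\,t_{max}\,c^*(G)\le 6(1+t_{max})\,c^*(G)$, which is (1).*

*Proof.* Lemmas 1 and 2 give $c(G)\le2|\mathcal T|\le 2\,t_{max}\,c^*(G)$. ∎

**Corollary 1** *If $G$ has maximum degree $D_{max}\ge1$, then every run satisfies $c(G)\le4(D_{max}-1)\,c^*(G)$.*

*Proof.* It suffices to show that $t_{max}\le2(D_{max}-1)$. If $D_{max}=1$, there are no B-triplets. Otherwise, fix a pair $xy$ and count the vertices $z$ with $\{x,y,z\}\in\mathcal T$. If $xy$ is an edge, then $z$ is a further neighbor of $x$ or of $y$, which leaves at most $2(D_{max}-1)$ choices. If $xy$ is not an edge, then $z$ is a common neighbor, which leaves at most $D_{max}\le2(D_{max}-1)$ choices. ∎

### 3.2 Tightness

The instances of Example 1 make both lemmas tight at once.

**Proposition 1** *For every $t\ge1$, the instance $G_t$ has $t_{max}=t$ and $c^*(G_t)=1$, and some run of Chromatic Balls on it has cost $2t$.*

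*Proof.* The B-triplets of $G_t$ are the $t$ triplets containing $ab$, so $t_{max}=|\mathcal T|=t$. Example 1 and Lemma 2 give $c^*(G_t)=1$. If the first edge chosen is $ab$, then the first cluster is $\{a,b\}$, and the $2t$ red edges leaving it are cut. The cost is thus at least $2t$, and by Theorem 1 it is exactly $2t$. ∎

Proposition 1 concerns the worst run. We do not claim that $2t_{max}$ is tight for the expected cost under uniformly random pivots.

## 4. RELATED WORK

**Correlation clustering.** Both ingredients of our proof have classical one-color ancestors. Bansal et al. [4] used bad triangles to bound the optimum from below. Ailon et al. [2] charged the mistakes of their vertex-pivot algorithm to bad triangles through the pivot, and compared the charges with a fractional packing. Lemma 1 adapts that charging to edge pivots, and Lemma 2 amounts to the packing bound with all weights equal. The fact that the mistakes of any clustering meet every bad triangle also underlies the work of Veldt [10] and of Adriaens and Tatti [1].

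**Chromatic correlation clustering.** The closest work is that of Bonchi et al. [5], to whom the problem, the algorithm, B-triplets, and the parameter $t_{max}$ are due. That every mistake of the algorithm lies in a B-triplet is implicit in their Lemma 3, where it is phrased through events on triplets and quadruples. Our contribution is a direct proof of this fact, with at most two charges per triplet, and the observation that it makes the probabilistic analysis unnecessary. Our comparisons refer to the conference paper. We have not consulted its technical report or the journal version [6].

Later work obtains constant factors with other algorithms. Anava et al. [3] give a factor of 11 through a reduction to correlation clustering, and a factor of 4 through linear programming. Klodt et al. [8] show that vertex pivoting that ignores colors achieves a factor of 3. Further linear-programming methods reach 2.5 [11], 2.15 [7], and $18/11+\varepsilon$ [9]. These are better guarantees for the problem, but they do not bound the cost of Chromatic Balls and so do not imply (1). We are not aware of an earlier proof of (1) by counting alone.

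## 5. CONCLUSIONS

The guarantee of Chromatic Balls follows from the chain $c(G)\le2|\mathcal T|\le2\,t_{max}\,c^*(G)$, and it comes entirely from the way a cluster is formed around its pivots. Line 3 of Algorithm 1 may therefore use any selection rule, deterministic or random, without losing the guarantee. By Proposition 1, any better bound in terms of $t_{max}$ must take into account how the pivots are selected.

## 6. REFERENCES

[1] F. Adriaens and N. Tatti. Simple algorithms for bad triangle transversals with applications to correlation clustering. arXiv:2602.04463, 2026.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *JACM*, 55(5):23:1–23:27, 2008.

[3] Y. Anava, N. Avigdor-Elgrabli, and I. Gamzu. Improved theoretical and practical guarantees for chromatic correlation clustering. In *WWW*, pages 55–65, 2015.

[4] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56(1–3):89–113, 2004.

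[5] F. Bonchi, A. Gionis, F. Gullo, and A. Ukkonen. Chromatic correlation clustering. In *KDD*, 2012.

[6] F. Bonchi, A. Gionis, F. Gullo, C. E. Tsourakakis, and A. Ukkonen. Chromatic correlation clustering. *ACM TKDD*, 9(4), 2015.

[7] C. Fan, D. Lee, and E. Lee. Improved approximation algorithms for chromatic and pseudometric-weighted correlation clustering. In *NeurIPS*, 2025. arXiv:2505.21939.

[8] N. Klodt, L. Seifert, A. Zahn, K. Casel, D. Issac, and T. Friedrich. A color-blind 3-approximation for chromatic correlation clustering and improved heuristics. In *KDD*, pages 882–891, 2021.

[9] D. Lee, C. Fan, and E. Lee. 1.64-approximation for chromatic correlation clustering via chromatic cluster LP. arXiv:2507.15417, 2025.

[10] N. Veldt. Correlation clustering via strong triadic closure labeling: Fast approximation algorithms and practical lower bounds. In *ICML*, 2022. arXiv:2111.10699.

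[11] Q. Xiu, K. Han, J. Tang, S. Cui, and H. Huang. Chromatic correlation clustering, revisited. In *NeurIPS*, 2022.
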